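\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\e}{\textup{e}}
\renewcommand{\i}{\textup{i}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}

\begin{document}

\title{Exponential lower bounds for the comparison of GB-spline and
B-spline Galerkin matrices of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This note shows how far Galerkin matrices based on hyperbolic or
trigonometric GB-splines \cite{RMS} can be compared with their polynomial
counterparts \cite{GMPSS}. We take degree $p$, maximal smoothness, $n$ equal
elements and open knots. The phase parameter is $\alpha$ (nested case) or
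$n\alpha$ (non-nested case), with $\alpha>0$ fixed.

Roman \cite[Eqs.~(2)--(5)]{Roman} bounds the pointwise ratio of each
GB-spline to the corresponding B-spline, and then uses the same constants to
compare the $L_2$ norms of linear combinations. The second step overlooks
cancellation. For fixed $p$ this is harmless, because local linear
independence provides other constants. We prove that the two kinds of
constants behave in opposite ways as $p$ grows.

The pointwise constants can be chosen independently of $p$ and $n$
(Theorem~\ref{th:ratio}). Now let $X^0$ and $X^z$ be the polynomial and the
generalized mass matrices, or the two stiffness matrices, and suppose that
$p\to\infty$, $p/n\to0$ and $\log n=o(p)$. Then
\[
\lambda_{\max}\big((X^0)^{-1}X^z\big)\ge(\pi/2)^{2p-o(p)},\qquad
\lambda_{\min}\big((X^0)^{-1}X^z\big)\le(2/\pi)^{2p-o(p)}
\]
(Theorem~\ref{th:main}). This happens even in the nested case, where the
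pointwise ratios tend uniformly to $1$. In the same regime, no diagonal
scaling removes the exponential growth (Theorem~\ref{th:cond}). In the nested
and in the hyperbolic case, preconditioning $X^z$ by $X^0$ even makes its
condition number exponentially \emph{larger} (Theorem~\ref{th:worse}). In the
nested case the breakdown starts at degrees of order $\log n$. We do not
determine the exact exponential base of $\lambda_{\max}$, which we place
between $\pi^2/4$ and $4$.

Earlier work on the dependence on the degree treats one basis at a time
\cite{SS,Zhong,GDCQ}, or the Toeplitz symbols \cite{GMPSS,RMS}. The symbols do
not detect the present effect (Remark~\ref{rem:symbol}), and we know of no
previous lower bound for this comparison.

\section{Preliminaries on GB-splines}

We rescale $[0,1]$ to $[0,n]$, so that the knots are
\[
t_1=\dots=t_{p+1}=0,\quad t_{p+1+i}=i\ \ (0<i<n),\quad
t_{n+p+1}=\dots=t_{n+2p+1}=n.
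\]
If $\mu\in\{\alpha,n\alpha\}$ is the phase parameter, we set $z:=\mu/n$ in the
hyperbolic case and $z:=\i\mu/n$ in the trigonometric case, where
$\mu/n<\pi$ is required. Thus $z$ stays in a compact subset of the strip
$\Sigma:=\{|\im z|<\pi\}$. The positive constants $c,C$, and those implied by
$O(\cdot)$, depend only on $\alpha$ and on the case considered.

For $p\ge2$ the section space is
$E:=\langle1,x,\dots,x^{p-2},\e^{zx},\e^{-zx}\rangle$. For $z=0$ it is the space
of polynomials of degree at most $p$, and the superscript $0$ always refers
to this case. We recall from \cite{KS,RMS} that the GB-splines
$N_i^z=N_{i,p}^z$, $1\le i\le n+p$, are a basis of the $C^{p-1}$ functions with
pieces in $E$. They are non-negative, supported on $[t_i,t_{i+p+1}]$ and locally
linearly independent, and they sum to one. For $i\le p+1$, $N_i^z$ has a zero
of exact order $i-1$ at $0$, and symmetrically at $n$. Moreover,
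\begin{equation}\label{eq:der}
(N_{i,p}^z)'=\frac{N_{i,p-1}^z}{\int N_{i,p-1}^z}
-\frac{N_{i+1,p-1}^z}{\int N_{i+1,p-1}^z},
\end{equation}
where terms with degenerate support are omitted. For $0\le k<n-p$ we have
$N^z_{p+1+k}=\phi^z(\cdot-k)$. The cardinal GB-spline $\phi^z$ is the convolution
of a probability density on $[0,2]$ (the normalized GB-spline of degree one)
with $p-1$ copies of the indicator function of $[0,1]$.

The matrices of \cite{Roman} are
\[
M^z=\Big[\int_0^nN_i^zN_j^z\Big]_{i,j=2}^{n+p-1},\qquad
K^z=\Big[\int_0^n(N_i^z)'(N_j^z)'\Big]_{i,j=2}^{n+p-1}.
\]
The Galerkin matrix $A^z$ of $-u''+\beta u'+\gamma u$, with $\gamma\ge0$ and
Dirichlet conditions, has symmetric part
$\re A^z=nK^z+\frac{\gamma}{n}M^z$. From now on $X$ stands for any of $M$, $K$
and $\re A$.

A list $\tau$ of $q$ real nodes, possibly repeated, is called
\emph{admissible} if, once sorted, consecutive nodes are at distance at most
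$1$. Write $[\tau]$ for the divided difference, and put
$g_\tau(z):=[\tau]\e^{z\,\cdot}$ and $\zeta_\tau:=g_\tau'/g_\tau$. By the Leibniz
rule, removing one node $a$ gives
\begin{equation}\label{eq:leib}
g_{\tau\setminus a}=(\zeta_\tau-a)\,g_\tau .
\end{equation}

\begin{lemma}\label{lem:G}
Let $\tau$ be admissible, $q\ge2$ and $a\in\tau$. Then $g_\tau$ has no zeros in
$\Sigma\setminus\{0\}$, and
\[
G_{\tau,a}(z):=\frac{2\sinh(z/2)}{q-1}\,\big(\zeta_\tau(z)-a\big)
\]
is holomorphic in $\Sigma$, with $G_{\tau,a}(0)=1$ and $\re G_{\tau,a}>0$.
\end{lemma}

\begin{proof}
First let $\tau_1<\dots<\tau_q$, and let $z=z_1+\i z_2$ with $0<z_2<\pi$.
Suppose that $g_\tau'(z)\overline{g_\tau(z)}$ is real. Then, for some complex
$b\ne0$, the function $f(x):=\re(b\e^{zx})$ satisfies $[\tau]f=[\tau](xf)=0$. So
its interpolating polynomial $P$ at $\tau$ has degree at most $q-3$.

For $1<j<q$ let $H_j$ be the hat function with pieces in
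$\langle\cos z_2x,\sin z_2x\rangle$ and $H_j(\tau_k)=\delta_{jk}$. Since
$\e^{-z_1x}(P-f)$ vanishes at the nodes, integration by parts gives
\[
\int_{\tau_1}^{\tau_q}\e^{-z_1x}\,(P''-2z_1P'+|z|^2P)\,H_j\,dx=0,\qquad 1<j<q.
\]
The $H_j$ arise from the piecewise linear hats through a positive factor and
an increasing change of variable. Hence $\det[H_j(x_k)]\ge0$ for increasing
$x_k$, with value $1$ at the nodes. By the basic composition formula
\cite{Karlin}, the matrix $[\int\e^{-z_1x}x^iH_j]$, $0\le i\le q-3$, has positive
determinant. Therefore $P''-2z_1P'+|z|^2P=0$, so $P=0$ and
$f(\tau_1)=f(\tau_2)=0$. This is impossible, as the zeros of $f$ have spacing
$\pi/z_2>1$.

Since $\zeta_\tau\sim(q-1)/z$ at $0$, we conclude that $g_\tau\neq0$ and
$\im\zeta_\tau<0$ in the upper half of $\Sigma$. Hurwitz's theorem and the
maximum principle extend this to repeated nodes. For real $z\neq0$, both
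$g_\tau$ and $g_{\tau\setminus a}$ are nonzero by the mean value theorem. Thus
$h:=(q-1)/(\zeta_\tau-a)=z+O(z^2)$ is holomorphic in $\Sigma$, and $\im h$ has the
sign of $\im z$.

Rogosinski's theorem \cite{Rog} states that, if $h$ is holomorphic in $|u|<1$,
$h(0)=0$ and $\im h$ has the sign of $\im u$, then $(1-u^2)h/u$ has positive
real part. We apply it with $u=\tanh(z/4)$, for which
$(1-u^2)h/u=4/G_{\tau,a}$.
\end{proof}

By the Herglotz representation, on each compact subset of $\Sigma$ we have
\begin{equation}\label{eq:cara}
\re G_{\tau,a}\ge c,\qquad |G_{\tau,a}|+|G_{\tau,a}'|\le C,
\end{equation}
uniformly in $q$, $\tau$ and $a$. The same holds for the even part of
$G_{\tau,a}$, which is
$F_\tau(z):=\sinh(z/2)(\zeta_\tau(z)-\zeta_\tau(-z))/(q-1)$.

For $\psi\in E$, let $\nu(\psi)$ denote the constant $\psi^{(p)}-z^2\psi^{(p-2)}$.

\begin{lemma}\label{lem:psi}
Let $\tau$ be an admissible list of $p$ nodes. The functions in $E$ vanishing
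on $\tau$ are the multiples of a unique $\psi_\tau$ with $\nu(\psi_\tau)=1$. If
$\hat\tau=(\tau,y)$ is also admissible, then
\begin{equation}\label{eq:rho}
\rho_\tau(y):=p!\,[\hat\tau]\psi_\tau
=\frac{4\sinh^2(z/2)}{z^2}\,
\frac{F_{\hat\tau}(z)}{F_\tau(z)\,G_{\hat\tau,y}(z)\,G_{\hat\tau,y}(-z)}
=\e^{O(|z|^2)}.
\end{equation}
\end{lemma}

\begin{proof}
The case $z=0$ is clear. Otherwise, the functions vanishing on $\tau$ are the
multiples of
\[
\psi(x)=\frac{\e^{zx}}{g_\tau(z)}-\frac{\e^{-zx}}{g_\tau(-z)}-P(x),
\]
where $P$ interpolates the exponential part and has degree at most $p-2$.
From $[\tau](x\psi)=0$ we get
$\nu(\psi)=z^2(p-2)!\,(\zeta_\tau(z)-\zeta_\tau(-z))\ne0$. By \eqref{eq:leib},
$[\hat\tau]\psi=(\zeta_{\hat\tau}(z)-y)^{-1}-(\zeta_{\hat\tau}(-z)-y)^{-1}$.
This proves the formula. As a function of $z\in\Sigma$, $\log\rho_\tau(y)$ is
holomorphic, even, real on both axes and zero at $0$. It is locally uniformly
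bounded by \eqref{eq:cara}, so the maximum principle applied to
$z^{-2}\log\rho_\tau(y)$ gives the estimate.
\end{proof}

We also need Marsden's identity. It is known for generalized splines
\cite{KS}, and we check it in our normalization. With
$\Phi:=\psi_{(0,\dots,0)}$ and $\psi_i:=\psi_{(t_{i+1},\dots,t_{i+p})}$, it reads
\begin{equation}\label{eq:marsden}
\psi_{(x,\dots,x)}(y)=\Phi(y-x)=\sum_i\psi_i(y)N_i^z(x).
\end{equation}
Indeed, $\Phi(y-x)=\sum_if_i(y)N_i^z(x)$ for some $f_i\in E$, and applying $\nu$
gives $\nu(f_i)=1$. If $t_j$ is interior to the support of $N_i^z$, both
truncations of $\Phi(t_j-\cdot)$ at $t_j$ are splines, so $f_i(t_j)=0$ by local
linear independence. Since $\Phi^{(k)}$ vanishes to order $p-k$ at $0$, we have
$f_i^{(k)}(0)=0$ for $k\le p-i$, and similarly at $n$. Hence $f_i=\psi_i$.

The translates $\Phi(\cdot-x)$ span $E$ as $x$ runs over a knot interval. So the
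$p+1$ functions $\psi_i$ occurring in \eqref{eq:marsden} on that interval are a
basis of $E$.

\section{Estimates for the pointwise ratios}

In this section we remove the dependence on $p$ from
\cite[Eqs.~(2)--(3)]{Roman}. We use the de Boor algorithm, whose
Tchebycheffian versions go back to \cite{Lyche,Pottmann}. What we need is an
estimate of its weights.

\begin{lemma}\label{lem:insert}
Let $t_l\le x\le t_{l+1}$, $t_l<t_{l+1}$ and $i-1\le l\le j$. Let $U$ be a list of
$p-1$ nodes, consisting of the possibly empty block $t_i,\dots,t_j$ and of
copies of $x$. With $a:=t_{i-1}$ and $b:=t_{j+1}$,
\[
\psi_{U,x}=\e^{O(|z|^2/p)}\,\frac{b-x}{b-a}\,\psi_{U,a}
+\e^{O(|z|^2/p)}\,\frac{x-a}{b-a}\,\psi_{U,b}.
\]
\end{lemma}

\begin{proof}
All the lists below are admissible. By Lemma~\ref{lem:psi}, $\psi_{U,a}$ and
$\psi_{U,b}$ form a basis of the functions in $E$ vanishing on $U$. Applying
$[U,b]$ and $[U,a]$, we find that the two factors to be estimated are
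$\rho_{U,x}(b)/\rho_{U,a}(b)$ and $\rho_{U,x}(a)/\rho_{U,b}(a)$. By symmetry it
suffices to treat the second.

Let $V$ be $U$ or $(U,a)$, and let $W:=(V,x,b)$. By \eqref{eq:leib},
$g_{V,x}/g_{V,b}=G_{W,b}/G_{W,x}$. Taking logarithmic derivatives and using
\eqref{eq:cara}, we get $\zeta_{V,x}-\zeta_{V,b}=O(1)$ on compact subsets of
$\Sigma$. So each factor $F$ or $G$ in \eqref{eq:rho} changes by $O(1/p)$ when
$x$ is replaced by $b$. The logarithm of the quotient is therefore $O(1/p)$.
Being even in $z$ and zero at $0$, it is $O(|z|^2/p)$.
\end{proof}

\begin{theorem}\label{th:ratio}
For all $p\ge2$ and all $n$, $i$ and $x$,
\[
\e^{-C|z|^2}N_{i,p}^0(x)\le N_{i,p}^z(x)\le\e^{C|z|^2}N_{i,p}^0(x).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:insert} $p$ times to $\psi_{(x,\dots,x)}$ and compare with
\eqref{eq:marsden}. This writes $N_i^z(x)$ as a sum of products of $p$
non-negative weights, each of which is $\e^{O(|z|^2/p)}$ times its value for
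$z=0$.
\end{proof}

In particular, corresponding entries of $M^z$ and $M^0$ agree up to a factor
$\e^{O(|z|^2)}$. Using also \eqref{eq:der}, we obtain for $p\ge3$
\begin{equation}\label{eq:int}
\int N_{i,p}^z=\e^{O(|z|^2)}\,\frac{t_{i+p+1}-t_i}{p+1},\qquad
|(N_{i,p}^z)'|\le Cp .
\end{equation}

\section{More preliminaries on the boundary functions}

Let $n\ge2p$, and put $B_r:=N_{p-r}^z$ for $0\le r<p$. The list defining
$\psi_{p-r}$ consists of the block $0,1,\dots,p-r-1$ and of $r$ further copies of
$0$. Applying Lemma~\ref{lem:insert} $r$ times, with $x=0$ and with the integers
as knots, gives
\begin{equation}\label{eq:wdual}
\psi_{p-r}=\sum_{j=0}^rw_{j,r}\,\psi_{(-j,\dots,p-1-j)},\qquad
w_{j,r}\ge0,\quad\sum_jw_{j,r}=1,
\end{equation}
where the last equality follows by applying $\nu$. Set $w_{j,r}:=0$ for $j>r$.
Comparing \eqref{eq:marsden} with the same identity for the translates of
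$\phi^z$, we get
\begin{equation}\label{eq:w}
\phi^z(x+j+1)=\sum_{r=0}^{p-1}w_{j,r}B_r(x),\qquad x\ge0,\quad0\le j<p.
\end{equation}

For $z=0$ and $j\le1$, $w_{j,r}$ is a sum of at most $2^r$ products of $r$
weights. Their denominators are $p-r+1,\dots,p$. Their numerators are positive
integers not exceeding $2$, except for at most one, which does not exceed $p$.
Since $p!/(p-r)!\ge(p/\e)^r$, Lemma~\ref{lem:insert} gives for general $z$
\begin{equation}\label{eq:wbounds}
w_{j,r}\le Cp\,(4\e/p)^r,\qquad w_{j,1},\,w_{j,2}\ge cp^{-2},\qquad j=0,1.
\end{equation}

The next quantity is unaffected by rescalings of the basis functions, and it
distinguishes GB-splines from B-splines.

\begin{lemma}\label{lem:cross}
Let $\chi^z:=w_{0,1}w_{1,2}/(w_{0,2}w_{1,1})$. Then $\chi^0=(3p-5)/(p-1)$ and, for
all sufficiently large $p$ and all $n\ge2p$,
\[
|\chi^z-\chi^0|\ge c|z|^2p^{-3}.
\]
\end{lemma}

\begin{proof}
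Put $\xi:=2\cosh z-2>-4$ and, for $-1<y<p$,
\[
m^z(y):=\int_0^\infty\frac{s^y\,ds}{(s+1)^{p-1}(s+\e^z)(s+\e^{-z})}
=\int_0^1\frac{t^y(1-t)^{p-1-y}}{1+\xi t(1-t)}\,dt .
\]
By the residue theorem, $\sin(\pi y)\,m^z(y)$ agrees with a function in $E$,
which must be a nonzero multiple of $\psi_{(0,\dots,p-1)}$. By
\eqref{eq:wdual}, $\sum_j(-1)^jw_{j,r}\,m^z(y+j)$ therefore vanishes to order $r$
at $y=0$. Solving these equations for $r=1,2$ gives
\[
\chi^z=1+\frac{\ell^z(1)-\ell^z(0)}{\ell^z(2)-\ell^z(1)},\qquad
\ell^z:=(\log m^z)'.
\]
For $z=0$ we have a beta integral, and the numerator and denominator are
$p/(p-1)$ and $p/(2p-4)$. Denote by $\delta_1$ and $\delta_2$ their respective
increments when $0$ is replaced by $z$. Provided that these tend to zero,
\[
\chi^z-\chi^0=2\delta_1-4\delta_2+O\big((|\delta_1|+|\delta_2|)/p\big).
\]

Write $u:=y+1$ and $q:=p+1$. The normalized beta weight has moments
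$\prod_{i<k}(u+i)/(q+i)$, and
$(1+\xi t(1-t))^{-1}=1-\xi t+(\xi+\xi^2)t^2+O(|\xi|t^3)$. Up to terms linear in
$u$, it follows that
\[
\log\frac{m^z}{m^0}=\frac{\xi(\xi+2)u^2}{2q^2}+O(|\xi|q^{-3}).
\]
This holds uniformly in a complex neighbourhood of $1\le u\le3$, so it may be
differentiated. Hence
\[
\chi^z-\chi^0=-2\xi(\xi+2)q^{-2}+O(|\xi|q^{-3}).
\]
This settles the nested case, where $\xi\sim z^2$, and the non-nested case with
$\xi\ne-2$. For $\xi=-2$ the Taylor expansion is $1+2t+2t^2+O(t^4)$. Up to linear
terms we now find
$\log(m^z/m^0)=-(\frac43u^3+6u^2)q^{-3}+O(q^{-4})$. Thus
$\delta_1\sim-24q^{-3}$, $\delta_2\sim-32q^{-3}$ and
$\chi^z-\chi^0\sim80q^{-3}$.
\end{proof}

Finally, we construct polynomials that single out one boundary function. The
value $z=0$ is allowed here.

\begin{lemma}\label{lem:P}
Let $p$ be sufficiently large, $2\le R\le p/2$ and $l\in\{1,2\}$. There is a real
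polynomial $P$ of degree at most $R$ such that $|P|\le p^{3R}$ on the complex
disc $|x|\le2p^2$ and
\[
\int B_rP=\delta_{rl}\quad(0\le r\le R),\qquad
\Big|\int B_rP\Big|\le C^r\quad(R<r<p).
\]
\end{lemma}

\begin{proof}
Let $B_{r,q}$ be the analogue of $B_r$ in degree $q\ge p$. It is supported on
$[0,q-r]$. By \eqref{eq:int}, its integral $I_{r,q}$ is at most $C$, and it is at
least $c$ when $r\le R$. For any polynomial $P$, \eqref{eq:der} and integration
by parts show that the averages
$a_{r,i}:=I_{r,p+i}^{-1}\int B_{r,p+i}P^{(i)}$ satisfy
\begin{equation}\label{eq:table}
a_{r-1,i}-a_{r,i}=I_{r,p+i+1}\,a_{r,i+1},\qquad1\le r<p .
\end{equation}
The required values $a_{0,0},\dots,a_{R,0}$ thus determine
$a_{R,0},\dots,a_{R,R}$, and conversely, and $|a_{R,i}|\le C^R$. We realize the
latter values by taking $P^{(R)}=a_{R,R}$ and choosing the constants of
integration one after another.

Each $P^{(i)}$ takes the value $a_{R,i}$ somewhere in $[0,p]$. On the disc,
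therefore, $\max|P^{(i)}|\le C^R+4p^2\max|P^{(i+1)}|$, whence
$|P|\le(Cp^2)^R\le p^{3R}$. By \eqref{eq:table}, $\max_i|a_{r,i}|$ grows at most by
a constant factor at each step in $r$, which gives the last bound.
\end{proof}

\section{Estimates for the extreme eigenvalues}

In this section we prove the main result. Let
$D=\mathrm{diag}(d_2,\dots,d_{n+p-1})$ be real and invertible, and set
\[
d_+:=\max_i|d_i|,\quad d_-:=\min_i|d_i|,\quad\Delta:=\frac{d_+}{d_-},\quad
L:=\log\frac{p\,\Delta}{\min(1,|z|^2)}+\frac{p^2}{n}.
\]

\begin{theorem}\label{th:main}
There are $c_0,C_0>0$, depending only on $\alpha$ and on the case considered,
with the following property. Let $p\ge2$ and $L\le c_0p$, and put
\[
\Theta:=(\pi/2)^{2p}\exp\big(-C_0\sqrt{pL}\,\big).
\]
Then there are nonzero vectors $\xx,\yy$, the same for $X=M$, $K$ and $\re A$,
such that
\[
\xx^TDX^zD\,\xx\ge d_+^2\,\Theta\;\xx^TX^0\xx,\qquad
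\yy^TDX^zD\,\yy\le d_-^2\,\Theta^{-1}\,\yy^TX^0\yy .
\]
\end{theorem}

We test the change of basis on damped versions of Schoenberg's Euler splines
\cite{Schoenberg}, which are exponentially small compared with their
coefficients. If their images were small as well, analytic continuation would
force the two cross ratios of Lemma~\ref{lem:cross} to be almost equal.

\begin{proof}
We treat both inequalities at once. Let $N_i,\phi,B_r,w_{j,r},\chi$ refer to one
of the parameters $0,z$, and let the same symbols with a tilde refer to the
other. Replacing $D$ by $D^{-1}$ does not change $L$, and we may assume
$d_+=1$. Define the linear map $T$ by $TN_i:=d_i\tilde N_i$, with $d_1:=0$. Put
\[
n_0:=\min(n,p^2),\quad k_0:=n_0-p-1,\quad\sigma:=\frac{2p}{k_0},\quad
R:=\Big\lceil\frac{50L}{\log p}\Big\rceil,\quad\eta:=C_1\sqrt{\frac Lp}.
\]
The constant $C_1$ is fixed in Step~2, and the constants $C$ do not depend on
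it. We choose $c_0$ last. For small $c_0$, the hypothesis forces $p$ and $n/p$
to be large, and
\[
\frac2p\le\sigma\le\frac{4L}p\le\eta\le\frac13,\qquad
2\le R\le\frac p2,\qquad\e^{50L}\le p^R\le\e^{51L}.
\]

Let $\Vert s\Vert_*:=\Vert s\Vert_\infty+\Vert s'\Vert_\infty$ on $[0,n]$. We claim
that some real $s\in\langle N_2,\dots,N_{n_0}\rangle$ satisfies
\begin{equation}\label{eq:claim}
\Vert Ts\Vert_{L_1}>\Lambda\Vert s\Vert_*,\qquad
\Lambda:=(\pi/2)^p\,\e^{-7\eta p}.
\end{equation}
Both $s$ and $Ts$ belong to $H_0^1(0,n_0)$, and $n_0\le p^2$. By the
Cauchy--Schwarz and Poincar\'e inequalities, \eqref{eq:claim} gives
\[
\Vert Ts\Vert_{L_2}\ge p^{-4}\Lambda\Vert s\Vert_{L_2},\qquad
\Vert(Ts)'\Vert_{L_2}\ge p^{-4}\Lambda\Vert s'\Vert_{L_2},
\]
and the theorem follows.

Suppose that the claim is false. Subtracting $s(0)N_1$ and using
\eqref{eq:int}, we get
\begin{equation}\label{eq:hyp}
\Vert Ts\Vert_{L_1}\le Cp\,\Lambda\Vert s\Vert_*
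\quad\text{for all complex }s\in\langle N_1,\dots,N_{n_0}\rangle .
\end{equation}

\emph{Step 1: small splines.} Let
$s_\omega:=\sum_{k=-p}^{k_0}\e^{k\omega}\phi(\cdot-k)$ on $[0,n]$. By \eqref{eq:w} it
belongs to the space in \eqref{eq:hyp}. We show that
\begin{equation}\label{eq:small}
\Vert s_\omega\Vert_*\le C(2/\pi)^p\,\e^{6\eta p}
\quad\text{if }|\omega-\i\pi|\le3\eta\text{ and }\re\omega\le-\sigma/2 .
\end{equation}
With $\omega_j:=\omega+2\pi\i j$, Poisson summation gives
\[
\sum_{k\in\mathbb Z}\e^{k\omega}\phi(x-k)
=\sum_{j\in\mathbb Z}\hat\phi(\omega_j)\,\e^{\omega_jx},\qquad
\hat\phi(\omega):=\int\phi(x)\e^{-\omega x}dx .
\]
Here $|1-\e^{-\omega}|\le2\e^{3\eta}$ and $|\omega_j|\ge\pi|2j+1|\e^{-3\eta}$. The
convolution structure of $\phi$ yields
\[
|\hat\phi(\omega_j)|\le C\Big|\frac{1-\e^{-\omega}}{\omega_j}\Big|^{p-1}
\le C\Big(\frac{2\e^{6\eta}}{\pi|2j+1|}\Big)^{p-1}.
\]
So the full series and its derivative satisfy the bound \eqref{eq:small} for
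$x\ge0$. The terms with $k<-p$ vanish there. By the partition of unity and
\eqref{eq:der}, the terms with $k>k_0$ contribute at most
$3\e^{-k_0\sigma/2}=3\e^{-p}\le3(2/\pi)^p$. This proves \eqref{eq:small}.

\emph{Step 2: analytic continuation.} Fix $l\in\{1,2\}$, and take $P$ from
Lemma~\ref{lem:P} for the functions $\tilde B_r$. The polynomial
$P^*(y):=\int\tilde\phi(x)P(x+y)\,dx$ is bounded by $p^{3R}$ for $|y|\le p^2$.
Define
\[
u_k:=\int_0^nT\big(\phi(\cdot-k)\big)\,\big(P-P^*(k)\big),\qquad-p\le k\le k_0 .
\]
For $k\ge0$ the function $T(\phi(\cdot-k))$ is a multiple of
$\tilde\phi(\cdot-k)$, so $u_k=0$ whatever $D$ is. Consequently
\begin{equation}\label{eq:U}
U(\omega):=\sum_{k=-p}^{-1}u_k\e^{k\omega}
=\int_0^n(Ts_\omega)\,P-\int_0^nT\big(P^*(\partial_\omega)s_\omega\big).
\end{equation}

We estimate $U$ on the line $\omega=-\sigma+\i\theta$ in two ways. For $k<0$,
\eqref{eq:w} and $0\le w_{j,r}\le1$ show that $T(\phi(\cdot-k))$ is bounded by $1$
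and supported in $[0,p]$. Hence
\[
|U|\le2p^{3R+2}\e^{\sigma p}\le\e^{CL}\qquad\text{for all }\theta .
\]
If $|\theta-\pi|\le\eta$, then \eqref{eq:small} holds on the disc of radius $1/p$
around $\omega$. The $i$-th coefficient of $P^*$ is at most $p^{3R-2i}$ in
modulus, and $\sum_{i\le R}i!\,p^{-i}\le2$. By Cauchy's estimates,
$P^*(\partial_\omega)s_\omega$ satisfies \eqref{eq:small} with an extra factor
$2p^{3R}$. Now \eqref{eq:hyp} and \eqref{eq:U} give
\[
|U|\le\e^{CL-\eta p}\qquad\text{for }|\theta-\pi|\le\eta .
\]

The polynomial $V(v):=\sum_{j=0}^{p-1}u_{-j-1}\e^{\sigma(j+1)}v^j$ satisfies
$|V(\e^{-\i\theta})|=|U(-\sigma+\i\theta)|$. The function $\log|V|$ is subharmonic,
and the Poisson kernel is at least $1/3$ for $|v|\le1/2$. For these $v$ we
obtain
\[
\log|V(v)|\le CL-\frac{\eta^2p}{3\pi}=\Big(C-\frac{C_1^2}{3\pi}\Big)L .
\]
Fixing $C_1$ large enough, we conclude that
$|u_{-1}|,|u_{-2}|\le\e^{-20L}$.

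\emph{Step 3: the cross ratio.} For $j=0,1$ let
$b_j:=\int_0^nT(\phi(\cdot+j+1))$. This number does not depend on $l$, and
$|b_j|\le p$. By \eqref{eq:w}, used for both parameters,
\[
u_{-j-1}=\sum_{r=0}^{p-1}\big(d_{p-r}w_{j,r}-b_j\tilde w_{j,r}\big)\int\tilde B_rP
-b_j\int_{-2}^0\tilde\phi(x+j+1)P(x)\,dx .
\]
By Theorem~\ref{th:ratio}, $\tilde\phi\le C2^p/p!$ on $[0,2]$. So the last term is
at most $\e^{CL}2^p/p!\le\e^{-20L}$ in modulus. By \eqref{eq:wbounds} and
Lemma~\ref{lem:P}, the terms with $r>R$ contribute at most
$p^2\sum_{r>R}(C/p)^r\le p^{2-R/2}\le\e^{-20L}$. Among the others, only $r=l$
survives. Therefore
\[
|d_{p-l}w_{j,l}-b_j\tilde w_{j,l}|\le3\e^{-20L},\qquad j=0,1,\quad l=1,2 .
\]
Since $|d_{p-l}w_{j,l}|\ge cp^{-2}\Delta^{-1}\ge c\,\e^{-2L}$, this means that
\[
b_j\tilde w_{j,l}=d_{p-l}w_{j,l}\big(1+O(\e^{-18L})\big).
\]
The factors $b_j$ and $d_{p-l}$ cancel in the cross ratio, so
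$|\tilde\chi-\chi|\le C\e^{-18L}$. But Lemma~\ref{lem:cross} gives
$|\tilde\chi-\chi|\ge c\,\e^{-3L}$. As $L\ge\log p$ is large, this is a
contradiction.
\end{proof}

\begin{remark}
Take $D=I$ and $n=p^2$, so that $L=O(\log p)$. The best upper constants in
\cite[Eqs.~(4)--(5)]{Roman}, and the reciprocals of the best lower constants,
are then at least $(\pi/2)^p\e^{-C\sqrt{p\log p}}$ for large $p$. By
Theorem~\ref{th:ratio}, those inequalities fail with the optimal pointwise
constants, for every allowed $\alpha>0$ and all large $p$.
\end{remark}

\begin{remark}\label{rem:symbol}
The effect is caused by the boundary. Let $n>p\ge3$. The blocks of $M^z$ and
$K^z$ belonging to the cardinal functions are Toeplitz, with symbols
\[
\sum_{j\in\mathbb Z}|\theta+2\pi j|^{2k}\,
\big|\hat\phi^z(\i\theta+2\pi\i j)\big|^2,\qquad k=0,1.
\]
The degree-one factor of $\hat\phi^z(\i\theta)$ has modulus
$\big|\frac{z^2(\cosh z-\cos\theta)}{(\cosh z-1)(z^2+\theta^2)}\big|$. This is at
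most $1$ everywhere and at least $c$ on $[-\pi,\pi]$. On that interval the
symbols are thus comparable to $\theta^{2k}(2\sin(\theta/2)/\theta)^{2p-2}$,
uniformly in $p$, and so are the polynomial ones. By the minimax principle,
at most $2p-2$ eigenvalues of $(X^0)^{-1}X^z$ lie on each side of a fixed
interval $[c,C]$.
\end{remark}

\section{Conditioning}

In this section we study $X^0$ as a preconditioner. Let $\kappa(X;D)$ be the
ratio of the extreme eigenvalues of $(X^0)^{-1}DX^zD$.

\begin{theorem}\label{th:cond}
The following properties hold.
\begin{enumerate}
\item Let $p\to\infty$, $p/n\to0$, $\log\Delta=o(p)$ and, in the nested case,
$\log n=o(p)$. Then $\kappa(X;D)\ge(\pi/2)^{4p-o(p)}$.
\item There is $c>0$ such that $\kappa(X;D)\ge\e^{cp}$ for every invertible
diagonal $D$, provided that $1/c\le p\le cn$ and, in the nested case,
$\log n\le cp$.
\end{enumerate}
\end{theorem}

\begin{proof}
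Theorem~\ref{th:main} gives $\kappa(X;D)\ge\Theta^2$, and in the first statement
$L=o(p)$. For the second, fix a small $\delta>0$ and take $c$ small in terms of
$\delta$. If $\log\Delta\le\delta p$, then $L\le2\delta p$ and
$\Theta^2\ge(\pi/2)^{3p}$. Otherwise we test on coordinate vectors. By
\eqref{eq:int} and the Cauchy--Schwarz and Poincar\'e inequalities on the
supports, the diagonal entries of $M^z$, $M^0$, $K^z$ and $K^0$ lie in
$[p^{-C},p^C]$. Hence $\kappa(X;D)\ge p^{-4C}\Delta^2\ge\e^{\delta p}$.
\end{proof}

For bounds in the opposite direction, we recall the theorem of Scherer and
Shadrin \cite{SS}; see \cite{Zhong} for a refinement. For polynomial B-splines
of order $k$ on any knots, normalized as
$\hat N_i:=(k/(t_{i+k}-t_i))^{1/2}N_i^0$,
\begin{equation}\label{eq:SS}
\frac{\Vert\xx\Vert}{k2^k}\le\Big\Vert\sum_ix_i\hat N_i\Big\Vert_{L_2}
\le\Vert\xx\Vert .
\end{equation}

\begin{theorem}\label{th:upper}
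For $p\ge3$, every eigenvalue $\lambda$ of $(X^0)^{-1}X^z$ satisfies
$|\sqrt\lambda-1|\le C|z|^2p\,2^p$.
\end{theorem}

\begin{proof}
Let $s^z:=\sum_ix_iN_i^z$. By Theorem~\ref{th:ratio},
$|s^z-s^0|\le C|z|^2\sum_i|x_i|N_i^0$. So \eqref{eq:SS} gives
$\Vert s^z-s^0\Vert_{L_2}\le C|z|^2p2^p\Vert s^0\Vert_{L_2}$. By \eqref{eq:der},
$(s^z)'=\sum_i(x_i-x_{i-1})N^z_{i,p-1}/\int N^z_{i,p-1}$, and the same argument
applies to the derivatives.
\end{proof}

Thus $\lambda_{\max}\le Cp^24^p$, so exponential growth is the correct order.
In the nested case $|z|=\alpha/n$, and we also obtain the order of the critical
degree. As $n\to\infty$,
\[
\kappa(X;I)\to1\ \text{ if }3\le p\le2\log n,\qquad
\inf_D\kappa(X;D)\ge\e^{cp}\ \text{ if }C\log n\le p\le cn .
\]

We now compare $\kappa(X;I)$ with the spectral condition number
$\kappa_2(X^z)$ of the matrix without preconditioning.

\begin{theorem}\label{th:worse}
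Consider the nested case, or the non-nested hyperbolic case. If $p\to\infty$,
$p/n\to0$ and $\log n=o(p)$, then
\[
\frac{\kappa(X;I)}{\kappa_2(X^z)}\ge\Big(\frac{\pi^4}{64}\Big)^{p-o(p)},\qquad
\frac{\pi^4}{64}=1.52\ldots
\]
\end{theorem}

\begin{proof}
We have $\Vert M^z\Vert,\Vert K^z\Vert\le n^C$ by \eqref{eq:int}, and
$K^z\ge\pi^2n^{-2}M^z$ by the Poincar\'e inequality. In view of
Theorem~\ref{th:cond}, it is enough to show that $|x_i|\le n^C2^p$ whenever
$s=\sum_ix_iN_i^z$ has $\Vert s\Vert_{L_2}=1$ and $x_1=x_{n+p}=0$.

The function $S(x):=s(x)-z^2\int_0^x(x-y)s(y)\,dy$ is a polynomial spline of
degree $p$ on the same knots, and $\Vert S\Vert_{L_2}\le Cn^2$. For $1<i<n+p$,
let $v_i$ be the coefficient in $S''=s''-z^2s$ of the B-spline with knots
$t_{i+1},\dots,t_{i+p}$. By \eqref{eq:SS} and \eqref{eq:der}, the numbers $|v_i|$
and $|s'(0)|=|S'(0)|$ are at most $n^C2^p$. With
$y_i:=p(x_{i+1}-x_i)/(t_{i+p+1}-t_{i+1})$, we claim that
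\begin{equation}\label{eq:three}
\frac{t_{i+p}-t_{i+1}}{p-1}\,(v_i+z^2x_i)
=\e^{O(|z|^2)}y_i-\e^{O(|z|^2)}y_{i-1}.
\end{equation}

Both sides depend only on $s$ on one knot interval, so it suffices to consider
$s=\Phi(y-\cdot)$. Then $s''-z^2s=(y-\cdot)^{p-2}/(p-2)!$. Marsden's identity gives
$x_i=\psi_i(y)$ and $v_i=\prod_{t\in U}(y-t)/(p-2)!$, where
$U:=(t_{i+2},\dots,t_{i+p-1})$. This polynomial is a combination of $\psi_{i-1}$,
$\psi_i$ and $\psi_{i+1}$, since these span the functions in $E$ vanishing on
$U$. We find the coefficients by applying $[U,t_{i+1}]$, $[U,t_{i+p}]$ and $\nu$,
and \eqref{eq:rho} yields \eqref{eq:three}.

In the hyperbolic case, \eqref{eq:three} gives $z^2|x_i|\le|v_i|$ at an index
where $|x_i|$ is maximal, and $z\ge\alpha/n$. In the nested trigonometric case,
put $W_i:=|y_i|+|z||x_{i+1}|$. From \eqref{eq:three} and
$|x_{i+1}|\le|x_i|+|y_i|$ we get $W_i\le\e^{C|z|}(W_{i-1}+|v_i|)$. Moreover
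$W_1\le C|s'(0)|$, by \eqref{eq:der} and \eqref{eq:int}. There are at most $2n$
steps and $|z|=\alpha/n$, so the required bound follows.
\end{proof}

\section{Two-dimensional linear elliptic problem}

We end with the tensor-product discretization of
$-\nabla^2u+\beta\cdot\nabla u+\gamma u$ on the unit square, as in
\cite[Section~6]{Roman}. We take the same $n$, $p$ and phase parameter in both
directions. The symmetric part of the Galerkin matrix is
\[
Y^z:=M^z\otimes K^z+K^z\otimes M^z+\frac{\gamma}{n^2}\,M^z\otimes M^z .
\]

\begin{theorem}
Let $p\to\infty$, $p/n\to0$ and, in the nested case, $\log n=o(p)$. Then,
uniformly in $\gamma\ge0$, the ratio of the extreme eigenvalues of
$(Y^0)^{-1}Y^z$ is at least $(\pi/2)^{8p-o(p)}$.
\end{theorem}

\begin{proof}
Take $\xx$ and $\yy$ from Theorem~\ref{th:main} with $D=I$. On $\xx\otimes\xx$,
the quadratic form of each term of $Y^z$ is at least $\Theta^2$ times that of
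the corresponding term of $Y^0$. On $\yy\otimes\yy$ it is at most $\Theta^{-2}$
times as large. So the ratio is at least $\Theta^4$, and $L=o(p)$.
\end{proof}

\end{document}
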